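# Energy shaping control of nonholonomic systems with unknown constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ferguson, Donaire and Middleton showed that a discontinuous energy shaping law, which uses neither the inertia nor the damping, drives the configuration of the Chaplygin sleigh to the origin if the initial heading is nonzero. We show that a smooth time-varying potential can also do without the constraints. For each dimension $n$ we construct one controller that globally asymptotically stabilises every smooth mechanical system on $\mathbb R^n$ with bracket-generating linear velocity constraints of constant rank and no open-loop potential, the input being a generalised force. The controller measures only the configuration and respects any prescribed force bound, and the closed-loop energy never increases. Configuration, momentum and force decay polynomially, with a small exponent determined by $n$ and the degree of nonholonomy at the origin. The decay estimate is not uniform in the initial time. For the original discontinuous law we also prove that the momentum tends to zero and find the exact decay rate of the heading.

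## 1. Introduction

Wheels and blades restrict the velocity of a mechanical system without restricting the configurations it can reach. After the constraint forces are eliminated, such a system has a port-Hamiltonian (pH) form (van der Schaft and Maschke, 1994), which suggests control by potential shaping and damping injection. A smooth time-invariant potential is not enough. The system can rest wherever the gradient is balanced by a constraint force (Maschke and van der Schaft, 1994), in agreement with the obstruction of Brockett (1983).

Ferguson, Donaire and Middleton (2018a) avoided this difficulty for the Chaplygin sleigh with a singular potential, building on Astolfi (1996) and Fujimoto, Sakai and Sugie (2012). Their law is independent of inertia and damping. For nonzero initial heading, their main result gives stability in a singular chart and convergence of the configuration. Ferguson et al. (2018b) extended the convergence result to systems with chained structure. Both papers use velocity feedback, give no bound on the input, and leave the behaviour of the momentum open.

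Other energy-based designs use time-varying canonical transformations (Fujimoto and Sugie, 2001) or pumping and damping (Yi, Ortega and Zhang, 2019). Velocity-free designs exist for unicycles (Loría, Nuño and Panteley, 2022). For general classes of systems there are time-varying feedbacks (Coron, 1992; Grushkovskaya, Hraničková and Zuyev, 2026) and predictive controllers (Krendelsberger et al., 2026). All of these are built from a model of the constraints. Extremum seeking needs less model information and gives practical stability for classes of kinematic nonholonomic systems (Suttner, 2020; Grushkovskaya and Zuyev, 2020), but it relies on fast, large oscillations.

This paper constructs a single energy shaping law for all smooth bracket-generating mechanical systems on $\mathbb R^n$ that have no open-loop potential and are driven by a generalised force (Theorem 7). Compared with the result of Ferguson et al.:

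- the law is independent of the constraints, including their number and degree of nonholonomy, as well as of inertia and damping;
- every initial state is allowed, and Lyapunov stability holds in the physical coordinates;
- the configuration, momentum and input all converge, at a polynomial rate;
- the law is smooth and bounded, and no velocity is measured.

We know of no earlier controller with these properties. The price is dependence on time and a small convergence exponent. Proposition 1 shows that static time-invariant feedback cannot solve the problem, and that our stability estimate rules out uniform rates faster than $1/t$.

The idea is to send a narrow flat terrace inwards through a fixed potential well. Its passage only lowers the potential, and only slightly. On the terrace the well exerts no force, so weak and slow ripples can carry the system along.

Several ingredients come from earlier work. Descent along unknown vector fields by means of Lie brackets is the principle of Dürr et al. (2013) and Suttner (2020). That gradient fields generate all vector fields was proved by Kazandjian, Mohsen and Pozzoli (2026), and for horizontal gradients by Abdelgalil and Georgiou (2026). We need, and prove, a version whose formulas do not depend on the plant. The saturated damping filter is of the type used by Loría et al. (1997) and Borja, Chan-Zheng and Scherpen (2023). Trying candidate designs in turn goes back to Mårtensson (1985).

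Section 2 states the problem, Section 3 constructs the controller and Section 4 proves stability. Section 5 returns to the sleigh, and Section 6 concludes.

**Notation:** $|\cdot|$ is the Euclidean norm. Gradients are columns, and $\nabla V$ is the gradient of $V(t,q)$ in $q$. The derivative of a function $a$ along a vector field $X$ is $Xa$. Smooth means $C^\infty$. The positive constants $C,c$ may change from line to line.

## 2. Problem formulation

### 2.1 System model

A *plant* is a system

$$
\begin{bmatrix}\dot q\\ \dot p\end{bmatrix}
=\begin{bmatrix}0&Q(q)\\-Q^\top(q)&J(q,p)-D(q,p)\end{bmatrix}
\begin{bmatrix}\nabla_q\mathcal H\\ \nabla_p\mathcal H\end{bmatrix}
+\begin{bmatrix}0\\ Q^\top(q)\end{bmatrix}F,
\qquad \mathcal H=\tfrac12p^\top M^{-1}(q)p, \tag{1}
$$

with $q\in\mathbb R^n$ and $p\in\mathbb R^m$. All matrices are smooth, $Q$ has rank $m$ everywhere, $M=M^\top>0$, $J=-J^\top$ and $D=D^\top\ge0$. The case $D=0$ is allowed.

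The input $F\in\mathbb R^n$ is a generalised force, part of which is absorbed by the constraints. If the actuators instead command the reduced input $u=Q^\top F$, as in Ferguson et al. (2018a), then $Q$ is needed to form this product and for nothing else.

The *degree* of $Q$ at a point is the least $r$ such that the Lie brackets of length at most $r$ of its columns span $\mathbb R^n$ there. The plant is *bracket generating* if the degree is finite everywhere. The degree is upper semicontinuous, so it is then bounded on compact sets.

### 2.2 Problem statement

We seek a bounded controller, designed from $n$ alone and measuring only $q$, that makes the origin stable and globally attractive for every bracket-generating plant. Two elementary facts limit what can be asked. The second is a variant of the known obstruction to exponential convergence under Lipschitz feedback (see M'Closkey and Murray, 1997).

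**Proposition 1.**

(a) *Let $n\ge3$. For every law $F=F(q,\dot q)$, continuous or not, and every $q^*$, some bracket-generating plant has a closed-loop equilibrium at $(q^*,0)$.*

(b) *Let $m<n$. Suppose a controller ensures $|(q(t),p(t))|\le C|q(0)|$ for all $t\geq0$ along the solutions that start at rest near the origin. Then for every large $t$ one of these solutions has $|q(t)|\ge c/t$.*

*Proof.* (a) The constraint $\dot q_3=q_2\dot q_1$ is bracket generating. Rotate it about $q^*$ so that the admissible hyperplane at $q^*$ is orthogonal to $F(q^*,0)$. Then $Q^\top F=0$ at $(q^*,0)$.

(b) Take a unit vector $a$ with $a^\top Q(0)=0$, and start from $q(0)=za$ with $z>0$. Then $|a^\top\dot q|\le C|q||p|\le C_1z^2$. The choice $z=1/(2C_1t)$ gives $a^\top q(t)\ge z/2$. ∎

## 3. Time-varying control law

The shaped potential will be a small modification of the well

$$f(q)=\sqrt{1+|q|^2}-1,$$

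which satisfies $f\le|q|^2/2$, $|\nabla f|\le\min(1,|q|)$ and $|\nabla f|^2\ge f/(1+f)$. We first design the ripples, then one passage of the terrace, and finally a schedule of passages.

### 3.1 Descent by gradient flows

Let $\mathcal A$ consist of the finite sums of products of a polynomial in $q$ and a function of a real variable $s$ belonging to $C_c^\infty(-3,3)$. Fix $\psi\in C_c^\infty(-3,3)$ with $\psi=1$ on $[0,1]$.

A *pair* $(P,s)$ consists of a smooth $n\times n$ matrix $P(q)$ and a smooth function $s(q)$ on an open subset of $\mathbb R^n$. For $\varphi\in\mathcal A$ it defines the vector field

$$G_\varphi=P\,\nabla[\varphi(q,s(q))].$$

**Lemma 2.** *For each $r\ge1$ there are $\varphi_1,\dots,\varphi_\ell\in\mathcal A$, positive integers $\kappa,\nu_1,\dots,\nu_\ell$, and finitely many formulas for vector fields $Z_j[P]$, all depending only on $n$ and $r$, with the following properties.*

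(a) *Each $Z_j[P]$ is a homogeneous polynomial in the entries of $P$ and their derivatives. If $P=QBQ^\top$ with $B$ smooth and $B+B^\top>0$, these fields span $\mathbb R^n$ wherever $Q$ has degree at most $r$.*

(b) *For every pair, the field*

$$Z=-\psi(s)\sum_j\big(Z_j[P]s\big)\,Z_j[P] \tag{2}$$

*is one and the same linear combination of iterated brackets of the $G_{\varphi_i}$.*

(c) *Following $-h^{\nu_1}G_{\varphi_1},\dots,-h^{\nu_\ell}G_{\varphi_\ell}$ in turn, each for unit time, gives the map $\mathrm{id}+h^\kappa Z+O(h^{\kappa+1})$ as $h\to0$. This holds in any coordinates. The remainder at a point is controlled by bounds on the $G_{\varphi_i}$ and finitely many of their derivatives on the unit ball about that point.*

See Appendix A for the proof. Where $\psi=1$, the derivative $Zs$ is minus a sum of squares, whatever $P$ may be.

### 3.2 A single sweep

Fix $r$ and the objects of Lemma 2. Let $d$ be the largest degree of homogeneity of the $Z_j$, and $d'$ the largest degree in $q$ of the $\varphi_i$. Choose smooth functions as follows:

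- $\Theta$ satisfies $-1\le\Theta'\le0$, with $\Theta'=-1$ on $[-3,3]$, $\Theta=7$ on $(-\infty,-4]$ and $\Theta=0$ on $[4,\infty)$;
- $\beta$ is nondecreasing, with $\beta=0$ on $(-\infty,\frac13]$ and $\beta=1$ on $[\frac23,\infty)$;
- $\rho_1,\dots,\rho_\ell\ge0$ have period 1 and mean 1, and $\rho_i$ is supported in $(\frac{i-1}\ell,\frac i\ell)+\mathbb Z$.

For small $\delta>0$ put

$$
h=\delta^{8d+1},\qquad \mu=h^\kappa\delta^{8d},\qquad T=\mu^{-6}\delta^{-18-d'},\qquad
N=\Big\lceil\frac{2\log(1/\delta)}{\mu\delta}\Big\rceil .
$$

These choices give

$$\mu\le h\le\delta,\qquad h^{\kappa+1}=\mu\delta,\qquad T^{-1/6}\le\mu\delta^3. \tag{3}$$

Define the integer $b_r$ by $T/(\mu\delta^2)=\delta^{-b_r}$. It depends only on $n$ and $r$.

The sweep runs in a slow time $\tau\in[-1,N+1]$, one unit of which lasts $T$ units of real time. Set

$$
\begin{aligned}
s(\tau,q)&=\delta^{-1}\log\big(\delta f(q)\big)+\mu\tau,\\
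\vartheta(\tau,s)&=7\big(1-\beta(\tau+1)\big)+\beta(\tau+1)\big(1-\beta(\tau-N)\big)\Theta(s),\\
W(\tau,q)&=\sum_{i=1}^\ell h^{\nu_i}\rho_i(\tau)\,\varphi_i\big(q,s(\tau,q)\big)\qquad(0\le\tau\le N),
\end{aligned}
$$

with $W=0$ for other $\tau$ and $s(\tau,0)=-\infty$. For $A\in[1,2]$, the *sweep of type $r$* is

$$U(\tau,q)=Af(q)\,e^{\delta\vartheta(\tau,s(\tau,q))}+\frac{\delta^4}{T}\,W(\tau,q). \tag{4}$$

For $0\le\tau\le N$, the first term of (4) equals $A\delta^{-1}e^{\delta(s+\Theta(s)-\mu\tau)}$. The function $s+\Theta(s)$ is nondecreasing, and it is constant on $[-3,3]$. Hence on the *terrace* $\{|s|\le3\}$ this term takes the value

$$\Lambda(\tau)=A\delta^{-1}e^{\delta(\Theta(0)-\mu\tau)}, \tag{5}$$

and it is at most $\Lambda(\tau)$ wherever $s\le3$.

**Lemma 3.** *There is $\bar\delta_r>0$, depending only on $n$ and $r$, such that the following holds for $\delta\le\bar\delta_r$. The function $U$ is smooth and nonincreasing in $\tau$. It equals $Ae^{7\delta}f$ near $\tau=-1$ and $Af$ near $\tau=N+1$. Moreover*

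$$|\nabla U|\le(Ae^{7\delta}+\delta)|\nabla f|,\qquad (N+2)T\le\delta^{-b_r}.$$

*Proof.* Near $q=0$ we have $s\le-4$, and $W$ vanishes for $\tau$ near an integer. So $U$ is smooth. The end values follow from the definition, and $N+2\le1/(\mu\delta^2)$ for small $\delta$.

The function $\vartheta$ is nonincreasing in both arguments and $s$ increases with $\tau$, so the first term of (4) is nonincreasing in $\tau$. Its gradient is $Ae^{\delta\vartheta}(1+\partial_s\vartheta)\nabla f$, where $0\le1+\partial_s\vartheta\le1$.

The second term is supported on the terrace, with $0\le\tau\le N$. There, for small $\delta$,

$$\delta/2\le f\le2/\delta,\qquad \sqrt\delta\le|q|\le3/\delta,\qquad|\nabla f|\ge\delta,\qquad|\nabla s|\le2\delta^{-2}|\nabla f|. \tag{6}$$

The $\varphi_i$ and their first partial derivatives are therefore $O(\delta^{-d'})$. The gradient of the second term is at most $C\delta^{2-d'}T^{-1}|\nabla f|\le\delta|\nabla f|$ in norm. Its $\tau$-derivative is at most $C\delta^{4-d'}/T=C\mu^6\delta^{22}$. This is outweighed by the $\tau$-derivative of the first term, which on the terrace is $-\delta\mu Afe^{\delta\vartheta}\le-\mu\delta^2/2$. ∎

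### 3.3 Regulation control law

The degree of the plant is unknown, so sweeps of all types are interleaved. Fix $\varepsilon\in(0,1]$. For $k\ge1$, *slot $k$* is the time interval $[2^k,2^{k+1}]$. Its type is the integer $r$ for which $k/2^{r-1}$ is an odd integer, and its parameter is $\delta_k=2^{-k/b_r}$. Call the slot *active* if

$$\delta_k\le\min\{\bar\delta_r,\ \varepsilon/(40k^2)\}.$$

Type $r$ recurs every $2^r$ slots, and all but finitely many slots of a given type are active. Let

$$A_k=\exp\Big(7\sum_{j>k,\ j\text{ active}}\delta_j\Big),\qquad\text{so that}\qquad 1\le A_k\le e^{7\varepsilon/20}\le1+\varepsilon/2 .$$

Put $V=A_0f$ for $t\in[0,2]$. An active slot $k$ begins with the sweep of its type,

$$V(t,q)=U\big((t-2^k)/T-1,\ q\big),\qquad \delta=\delta_k,\quad A=A_k,$$

which fits in the slot by Lemma 3. For the rest of that slot, and throughout an inactive slot $k$, put $V=A_kf$. By Lemma 3 the pieces join smoothly, and

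$$f\le V\le(1+\varepsilon)f,\qquad\partial_tV\le0,\qquad|\nabla V|\le(1+\varepsilon)|\nabla f|. \tag{7}$$

The control law has a filter state $\xi\in\mathbb R^n$ and is

$$F=-\nabla V(t,q)-\frac{\zeta}{\sqrt{1+|\zeta|^2}},\qquad \dot\xi=\zeta,\qquad\zeta=q-\xi. \tag{8}$$

**Remark 1.** By (7), $|F|\le\min\{3,\ 2|q|+|\zeta|\}$. Multiplying the force by a constant $\lambda>0$ is equivalent to dividing $p$, $M$, $J$ and $D$ by $\lambda$, which gives another plant with the same $Q$. Any force bound can therefore be met.

**Remark 2.** A known open-loop potential can be cancelled by adding its gradient to $F$. The bounds and limits for $F$ then apply to the remaining part.

**Proposition 4.** *With $x=(q,p,\zeta)$ and $\mathcal H_d=\mathcal H+f(\zeta)+V(t,q)$, the closed loop (1), (8) is the pH system*

$$
\dot x=\begin{bmatrix}0&Q&0\\-Q^\top&J-D&-Q^\top\\0&Q&-\sqrt{1+|\zeta|^2}\,I_n\end{bmatrix}\nabla_x\mathcal H_d,
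$$

*and*

$$\dot{\mathcal H}_d=-\nabla_p^\top\mathcal H\,D\,\nabla_p\mathcal H-\frac{|\zeta|^2}{\sqrt{1+|\zeta|^2}}+\partial_tV\le0. \tag{9}$$

*Proof.* Substitute (8) in (1), and use $\dot\zeta=\dot q-\zeta$ and $\nabla f(\zeta)=\zeta/\sqrt{1+|\zeta|^2}$. The skew-symmetric part of the matrix does not contribute to (9), and the sign follows from (7). ∎

In particular, a sweep of the wrong type cannot raise the energy.

## 4. Stability analysis

The analysis has two steps. We first show that under weak forces the plant follows a first-order gradient system. We then show that a sweep of the right type removes almost all of the energy.

Fix a plant and $E>0$. By (7) and (9), a solution that starts with $\mathcal H_d\le E$ stays in the compact set $\{\mathcal H+f(\zeta)+f(q)\le E\}$, and so exists for all later times. Write $K=\mathcal H+f(\zeta)$. On this set $\mathcal H_d$ is comparable to $|x|^2$, and $K$ is comparable to both $|p|^2+|\zeta|^2$ and $|\dot q|^2+|\zeta|^2$. In the next two lemmas, constants depend only on the plant, $E$ and $r$.

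Define

$$B(q)=\big(D(q,0)-J(q,0)+Q^\top Q\big)^{-1},\qquad P=QBQ^\top .$$

The matrix being inverted has positive definite symmetric part, so $B$ is smooth and $B+B^\top>0$.

**Lemma 5.** *If $\mathcal H_d\le E$ on $[t_1,t_2]$, then*

$$\int_{t_1}^{t_2}K\,dt\le C\big(1+\sqrt{t_2-t_1}\big), \tag{10}$$

$$\int_{t_1}^{t_2}K\,dt\le CK(t_1)+C\int_{t_1}^{t_2}|\nabla V|^2dt, \tag{11}$$

$$\Big|q(t_2)-q(t_1)+\int_{t_1}^{t_2}P\nabla V\,dt\Big|\le C\Big(\sqrt{K(t_1)}+\sqrt{K(t_2)}+\int_{t_1}^{t_2}K\,dt\Big). \tag{12}$$

*Proof.* Let $\eta=\zeta^\top\dot q$, so that $|\eta|\le CK$. Since $|\ddot q|\le C(|\dot q|+|\zeta|+|\nabla V|)$,

$$\dot\eta=|\dot q|^2-\zeta^\top\dot q+\zeta^\top\ddot q\ge\tfrac12|\dot q|^2-C|\zeta|^2-C|\zeta||\nabla V|. \tag{13}$$

By (9), $\int|\zeta|^2dt\le C$. Integrating (13), and using $|\nabla V|\le2$ and the Cauchy–Schwarz inequality, gives (10).

Next, $\dot K\le-c|\zeta|^2+|\dot q||\nabla V|$. For a small constant $\gamma>0$ we have $K/2\le K-\gamma\eta\le2K$ and, by (13) and Young's inequality,

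$$\tfrac{d}{dt}(K-\gamma\eta)\le-cK+C|\nabla V|^2 .$$

Integration gives (11).

Finally, let $v=M^{-1}p$. Since $\nabla_q\mathcal H=O(K)$, $\nabla f(\zeta)=\zeta+O(K)$ and $\dot\zeta=Qv-\zeta$,

$$\tfrac d{dt}(p-Q^\top\zeta)=-B^{-1}v-Q^\top\nabla V+O(K).$$

As $\dot q=Qv$, it follows that

$$\tfrac d{dt}\big[q+QB(p-Q^\top\zeta)\big]=-P\nabla V+O(K).$$

This is the usual corrector for an overdamped limit, and integrating it gives (12). ∎

**Lemma 6.** *Suppose $Q$ has degree at most $r$ on $\{f\le E\}$. There is $\delta_*>0$ with the following property. If a sweep of type $r$ in $V$ has $\delta\le\delta_*$, then every solution with $\mathcal H_d\le E$ at its start has $\mathcal H_d\le5\delta$ at its end.*

*Proof.* Shift time so that $t=T\tau$ during the sweep. Write $q_\tau=q(T\tau)$ and $S(\tau)=s(\tau,q_\tau)$. Throughout, $\delta$ is taken sufficiently small. Since $f\le E$, we have $S<0$ on $[0,1]$. We claim that the system never falls behind the terrace:

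$$S(\tau)<1\qquad\text{for }0\le\tau\le N. \tag{14}$$

Suppose not. Let $\tau_2$ be the first time at which $S=1$, and $\tau_1$ the last earlier time at which $S=0$. Then $1<\tau_1<\tau_2\le N$, and $0\le S\le1$ on $[\tau_1,\tau_2]$.

*Step 1: the motion is slow on $[\tau_1,\tau_2]$.* Let $t=T\tau$ with $\tau$ in this interval. By (10), some $t'=T\tau'\in[t-T^{2/3},t]$ has $K(t')\le CT^{-1/3}$. Here $\tau'>0$ and $S(\tau')\le1$. The function $W$ is bounded on $\{f\le E\}$, so (5) and (9) give

$$K(t)+\Lambda(\tau)-C/T\le\mathcal H_d(t)\le\mathcal H_d(t')\le K(t')+\Lambda(\tau')+C/T .$$

Since $q_\tau$ lies on the terrace, $\Lambda(\tau)\le2e^{7\delta}E$. Hence

$$\Lambda(\tau')-\Lambda(\tau)=\Lambda(\tau)\big(e^{\delta\mu(\tau-\tau')}-1\big)\le CT^{-1/3},$$

and therefore $K(t)\le CT^{-1/3}$.

*Step 2: reduction to first order.* On the terrace $\nabla V=\delta^4T^{-1}\nabla W$, and (6) gives $|\nabla W|\le Ch\delta^{-2}$ along the solution. Let $[\tau',\tau'']\subset[\tau_1,\tau_2]$ have length at most 1. By (11) and Step 1, the integral of $K$ over the corresponding real-time interval is at most $CT^{-1/3}$. Then (12) and (3) yield

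$$q_{\tau''}=q_{\tau'}-\int_{\tau'}^{\tau''}\delta^4P(q_\tau)\nabla W(\tau,q_\tau)\,d\tau+O(\mu\delta^3). \tag{15}$$

Introduce coordinates $y$ by $q=q_{\tau'}+\delta^2y$. On the ball $|y|\le1$ we have $|q|\ge\sqrt\delta/2$, by (6). The function $\log f-2\log|q|$ is smooth on $\mathbb R^n$, so the derivatives of $\log f$ of order $j\ge1$ are $O(|q|^{-j})$ on bounded sets. The $y$-derivatives of $s$ of order $j\ge1$ are thus $O(\delta^{2j-1-j/2})=O(1)$.

In these coordinates, the fields $G_{\varphi_i}$ of the pair $(\delta^4P,\ s(\tau,\cdot))$ are $P\nabla_y[\varphi_i(q,s)]$. They and their derivatives of each order are bounded on the ball, uniformly in $\delta$. Equation (15) becomes

$$y(\tau'')=-\int_{\tau'}^{\tau''}\sum_ih^{\nu_i}\rho_i(\tau)\,G_{\varphi_i}(\tau,y(\tau))\,d\tau+O(\mu\delta). \tag{16}$$

From (15) we have $|y|\le Ch$, and so

$$|S(\tau'')-S(\tau')|\le Ch+\mu\le Ch. \tag{17}$$

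*Step 3: a full period does not increase $S$.* Suppose $\tau'$ is an integer and $\tau''=\tau'+1$. Replacing $s(\tau,\cdot)$ by $s(\tau',\cdot)$ changes the integrand of (16) by $O(h\mu)=O(\mu\delta)$. After this replacement, and without the error term, (16) describes exactly the composition of flows in Lemma 2(c). Since (16) also holds with any intermediate upper limit, Gronwall's inequality and (3) give

$$y(\tau'+1)=h^\kappa Z+O(\mu\delta).$$

Here $Z$ is the field (2) of the pair $(\delta^4P,s(\tau',\cdot))$, written in the coordinates $y$ and evaluated at $y=0$. It is bounded by Lemma 2(b). As $h^{2\kappa}\le\mu\delta$, Taylor's formula gives

$$S(\tau'+1)=S(\tau')+\mu+h^\kappa Zs+O(\mu\delta).$$

The number $Zs$ does not depend on the coordinates, so we estimate it in $q$. By Lemma 2(a) the fields $Z_j[P]$ span $\mathbb R^n$ on the compact set $\{f\le E\}$. On that set, for $q\neq0$, we have $|\nabla s|=|\nabla f|/(\delta f)\ge c/\delta$. Since $\psi(S(\tau'))=1$, homogeneity gives

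$$Zs=-\sum_j\big(Z_j[\delta^4P]s\big)^2\le-c\,\delta^{8d}|\nabla s|^2\le-2\delta^{8d}.$$

Therefore $S(\tau'+1)\le S(\tau')-\mu+O(\mu\delta)\le S(\tau')$.

The interval $[\tau_1,\tau_2]$ consists of full periods and at most two shorter pieces. By (17), $1=S(\tau_2)-S(\tau_1)\le Ch$, which is false for small $\delta$. This proves (14).

*Step 4: the final energy.* For $\tau\in[N-1,N]$, (14) and the choice of $N$ give $f(q_\tau)\le\delta e^{2\delta}\le2\delta$. Thus $V\le4\delta$ during this period. By (10), at some instant of the period $K\le CT^{-1/2}\le\delta$. From then on $\mathcal H_d\le5\delta$. ∎

We can now prove the main result.

**Theorem 7.** *Fix $n$ and $\varepsilon\in(0,1]$. The smooth control law (8) depends on nothing else, its potential satisfies (7), and $|F|\le3$. For every plant (1) and every $R>0$ there is a constant $C$ such that each closed-loop solution with $t_0\ge0$ and $|x(t_0)|\le R$ has the following properties.*

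(i) *It exists for all $t\ge t_0$, the energy $\mathcal H_d$ is nonincreasing, and $|x(t)|\le C|x(t_0)|$.*

(ii) *If the plant is bracket generating, with degree $r$ at the origin, then*

$$|q(t)|+|p(t)|+|\zeta(t)|+|F(t)|\le C\,t^{-1/(2b_r)}\qquad\text{for all }t\ge C(1+t_0).$$

*In particular, the origin is uniformly stable and globally attractive for every bracket-generating plant.*

*Proof.* By (7) there is $E$ such that $\mathcal H_d\le E$ whenever $|x|\le R$, at any time. Claim (i) follows from (9) and the comparison of $\mathcal H_d$ with $|x|^2$.

For (ii), choose $E_1>0$ such that the degree is at most $r$ on $\{f\le E_1\}$. Let $r'$ bound the degree on $\{f\le E\}$. There is $k_0$ such that every slot $k\ge k_0$ of type $r$ or $r'$ is active, satisfies $5\delta_k\le E_1$, and has $\delta_k$ below the thresholds of Lemma 6 for both $(E,r')$ and $(E_1,r)$.

Type $r'$ recurs every $2^{r'}$ slots. So a complete slot of this type with $k\ge k_0$ lies in $[t_0,t_1]$, where $t_1=C_1(1+t_0)$ and $C_1$ is independent of $t_0$. Lemma 6 gives $\mathcal H_d\le E_1$ after $t_1$.

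Now let $t\ge2^{2^r+1}t_1$, and let $k$ be the last slot of type $r$ completed by time $t$. Then $2^k\ge2^{-2^r-1}t\ge t_1$. A second application of Lemma 6 gives

$$\mathcal H_d(t)\le5\cdot2^{-k/b_r}\le Ct^{-1/b_r}.$$

The claim follows from $|x|^2\le C\mathcal H_d$ and Remark 1. ∎

Since $A_k\to1$, the potential $V(t,\cdot)$ decreases to $f$. When $m<n$, the law with the limiting potential $f$ has an $(n-m)$-dimensional manifold of equilibria $Q^\top\nabla f=0$ through the origin. Convergence is thus due to a correction that is arbitrarily small relative to $f$ and never supplies energy.

## 5. Application to the Chaplygin sleigh

For the sleigh, $q=(q_1,q_2,\theta)$ and the columns of $Q$ are $(\cos\theta,\sin\theta,0)^\top$ and $(0,0,1)^\top$. Their bracket is $(\sin\theta,-\cos\theta,0)^\top$, so the degree is 2 everywhere. The thrust and torque

$$u_1=F_1\cos\theta+F_2\sin\theta,\qquad u_2=F_3$$

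therefore give $(q,p,u)\to0$ from every initial state, including those with $\theta=0$. This holds for all inertial parameters and every smooth $D\ge0$. If $F$ is applied directly as a planar force and torque, the same law works wherever the blade is mounted on the body and whichever way it points.

For comparison, we complete the analysis of the momentum under the law of Ferguson et al. (2018a). That law uses the coordinates

$$w_1=\theta,\qquad w_3=\frac{2(q_1\sin\theta-q_2\cos\theta)}{\theta^2},\qquad w_2=\frac{q_1\cos\theta+q_2\sin\theta}{\theta}-w_3 .$$

It assigns the potential $\frac12\sum l_iw_i^2$ and injects the damping $\hat D+\operatorname{diag}(0,k/\theta^2)$, where $l_i>0$, $k>0$ and $\hat D>0$. Its authors prove that if $\theta(0)\ne0$, then the solution exists for all $t\geq0$ with $\theta\neq0$, that $(w,p)$ is bounded, and that $q\to0$.

**Proposition 8.** *Under this law, every solution with $\theta(0)\ne0$ satisfies*

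$$p(t)\to0,\qquad t\,\theta(t)^2\to\frac{k}{2l_1}.$$

The proof is in Appendix A. The discontinuous law thus also converges only polynomially. Its exponent $1/2$ is, however, much larger than the one guaranteed by Theorem 7.

## 6. Conclusion

The robustness of energy shaping to inertia and damping extends to the constraints once the potential is allowed to decrease in time. One smooth, bounded, velocity-free law globally stabilises all bracket-generating plants (1) of a given dimension. The parameters were chosen to simplify the proof, and the resulting sweeps are too slow for practical use. The best exponent available to a law with the properties in Theorem 7 remains open. By Proposition 1 it is at most 1 when $m<n$.

## Appendix A. Proofs

**Proof of Lemma 2.** Regard a vector field as a rule that assigns a field to each pair $(P,s)$, so that every identity below holds for all pairs at once. Let $\mathfrak g$ be the real Lie algebra generated by the $G_\varphi$, $\varphi\in\mathcal A$, and define the vector space

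$$\mathfrak m=\{X:\ \varphi X\in\mathfrak g\text{ for all }\varphi\in\mathcal A\}.$$

Given $\varphi\in\mathcal A$, let $\chi=\chi(s)\in\mathcal A$ equal 1 on a neighbourhood of the support of $\varphi$.

*Step 1: the first elements of $\mathfrak m$.* Let $X$ be the $j$th column of $P$ and let $a=q_j$. For real $z$,

$$\big[P\nabla(\varphi e^{-za}),\ P\nabla(\chi e^{za})\big]=\big[e^{-za}(G_\varphi-z\varphi X),\ e^{za}zX\big].$$

For any fields $X_1,X_2$,

$$[e^{-za}X_1,e^{za}X_2]=[X_1,X_2]+z(X_1a)X_2+z(X_2a)X_1 .$$

The bracket above is therefore a polynomial in $z$ whose $z^3$ coefficient is $-2\varphi(Xa)X$. Differentiating three times at $z=0$ gives

$$\sum_{i=0}^3(-1)^i\binom3i\big[G_{\varphi a^i},G_{\chi a^{3-i}}\big]=-12\,\varphi\,P_{jj}X .$$

Hence $Y_j:=P_{jj}X$ belongs to $\mathfrak m$.

*Step 2: operations that preserve $\mathfrak m$.* Let $X,Y\in\mathfrak m$, and let $a,a'$ be any of the functions $q_1,\dots,q_n,s$. Put $X*Y=(Xa)Y+(Ya)X$. The identity

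$$[\varphi X,\chi aY]-[\varphi aX,\chi Y]=\varphi\,(X*Y)$$

shows that $X*Y\in\mathfrak m$. In particular,

$$(Xa)X\in\mathfrak m. \tag{18}$$

Expanding the products gives

$$3\big((Xa)X\big)*Y-X*(X*Y)=2(Xa)^2Y,$$

so $(Xa)^2Y\in\mathfrak m$. By polarisation, $(Xa)(X'a)Y\in\mathfrak m$ for every $X'\in\mathfrak m$. Taking $X'=(Xa')X$ gives $(Xa)^2(Xa')Y\in\mathfrak m$. Summing over $a=q_1,\dots,q_n$, we obtain

$$|X|^2Y\in\mathfrak m,\qquad(Xa')|X|^2Y\in\mathfrak m .$$

By the chain rule, $X\varphi$ is a combination of the functions $Xa'$ with coefficients in $\mathcal A$. Thus $(X\varphi)|X|^2Y\in\mathfrak g$, and

$$\varphi\,[X,|X|^2Y]=[\chi X,\varphi|X|^2Y]-(X\varphi)|X|^2Y\in\mathfrak g .$$

This shows that $[X,|X|^2Y]\in\mathfrak m$.

*Step 3: claims (a) and (b).* Define

$$\mathcal Z_1=\{Y_1,\dots,Y_n\},\qquad\mathcal Z_{i+1}=\mathcal Z_i\cup\big\{[Y_j,|Y_j|^2Y]:\ 1\le j\le n,\ Y\in\mathcal Z_i\big\},$$

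and let the $Z_j$ be the elements of $\mathcal Z_r$. They are homogeneous polynomials in $P$ and its derivatives, and they lie in $\mathfrak m$. By (18) with $a=s$, the field (2) lies in $\mathfrak g$. This gives (b).

Now let $P=QBQ^\top$ with $B+B^\top>0$. Then $P$ and $Q$ have the same range, and $P_{jj}>0$ whenever the $j$th column of $P$ is nonzero. Near any given point, $m$ of the $Y_j$ therefore form a frame of the range of $Q$. For these fields $|Y_j|>0$, and

$$[Y_j,|Y_j|^2Y]=|Y_j|^2[Y_j,Y]+\big(Y_j|Y_j|^2\big)Y .$$

By induction, every bracket of length at most $i$ of the frame is locally a combination of elements of $\mathcal Z_i$ with smooth coefficients. The degree does not depend on the frame, so (a) follows.

*Step 4: claim (c).* We use the classical commutator formula (Mauhart and Michor, 1992). If two smooth families of local diffeomorphisms are $\mathrm{id}+h^iX+O(h^{i+1})$ and $\mathrm{id}+h^jY+O(h^{j+1})$, with $i,j\geq1$, then their group commutator, suitably ordered, is $\mathrm{id}+h^{i+j}[X,Y]+O(h^{i+j+1})$.

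Write $Z$ as a sum of iterated brackets of fields $G_\varphi$, absorbing the coefficients into the functions $\varphi$. By induction, a bracket $X$ of length $j$ is realised as $\mathrm{id}+h^jX+O(h^{j+1})$ by a fixed composition of unit-time flows of fields $\pm hG_\varphi$. Let $\kappa$ be a common multiple of the lengths. Replace $h$ by $h^{\kappa/j}$ in each composition, compose the results, and absorb the signs into the $\varphi$. This gives the expansion. Taylor's theorem in $h$ gives the stated control of the remainder. ∎

**Proof of Proposition 8.** Write $M=\operatorname{diag}(m_1,m_2)$, $(v,\omega)=M^{-1}p$ and $\sigma=\omega/\theta$. Differentiating the definition of $w$ gives

$$\theta\dot w_2=v-\big(3w_2+(1+\tfrac12\theta^2)w_3\big)\omega,\qquad\dot w_3=2w_2\sigma .$$

(The law is defined through the Jacobian of this change of coordinates, which we use here. The entries printed for the matrix $Q_w$ in Ferguson et al. (2018a) differ from it.) With $a=(l_2-2l_3+\frac12l_2\theta^2)w_3$, the momentum equations are

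$$m_1\dot v=-l_2w_2/\theta+g_1, \tag{19}$$

$$m_2\theta\dot\omega=-l_1\theta^2+3l_2w_2^2+aw_2-k\sigma+\theta g_2, \tag{20}$$

where $g=(J-D-\hat D)M^{-1}p=O(|p|)$. The energy balance shows that $p$ and $\sigma$ lie in $L^2(0,\infty)$.

Since $\frac d{dt}(\theta w_2)=O(|p|)$, equation (19) gives

$$\tfrac d{dt}(m_1\theta w_2v)\le-\tfrac12l_2w_2^2+C|p|^2 .$$

Hence $w_2\in L^2$. Then $\dot w_3\in L^1$, so $w_3$ converges. The total energy converges and $\theta\to0$, so $p^\top M^{-1}p+l_2w_2^2$ converges too. This function is integrable, so its limit is zero. Thus $p\to0$.

For the rate, substitute $w_2=\theta(g_1-m_1\dot v)/l_2$ in the term $aw_2$ of (20). Because $\theta\dot w_3=2w_2\omega$, we have $\frac d{dt}(a\theta)=O(|p|)$. Consequently

$$a\theta\dot v=\tfrac d{dt}(a\theta v)+O(|p|^2),\qquad\theta\dot\omega=\tfrac d{dt}(\theta\omega)-\omega^2 .$$

Collecting the total derivatives and the integrable terms in one function $\dot\eta$, we obtain

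$$k\sigma=-l_1\theta^2+\theta\varrho+\dot\eta,\qquad\varrho=g_2+ag_1/l_2\in L^2,\qquad\eta(t)\to0 .$$

The function $Y=\theta^{-2}e^{2\eta/k}$ then satisfies

$$\dot Y=\frac{2l_1}{k}e^{2\eta/k}+O\big(|\varrho|\sqrt Y\big).$$

Since $\varrho\in L^2$, we have $\int_0^t|\varrho|=o(\sqrt t)$. Integration first gives $\max_{[0,t]}Y=O(t)$, and then $Y(t)/t\to2l_1/k$. ∎
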